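# NONCONVEX CONES WHOSE KKT GRAPHS ARE LIPSCHITZ MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a canonically perturbed program with $\mathcal C^2$ data whose only constraint is given by a closed cone $K\subseteq\mathbb R^m$. Levy and Rockafellar showed that, for convex $K$, the graph of the KKT multifunction is everywhere a Lipschitz manifold having the dimension of the parameter space. With normals taken in the limiting sense, we prove that convexity is necessary for this conclusion exactly when $m\le3$. For every $m\ge4$ we construct a nonconvex cone for which the graph is even a B-differentiable Lipschitz manifold. Every closed cone in $\mathbb R^l$ is a linear section of a cone in $\mathbb R^{2l+3}$ for which the graph is a Lipschitz manifold. In all dimensions, however, convexity remains necessary for finite unions of polyhedral cones and for semialgebraic cones containing no line.

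**Key words:** Lipschitz manifold; Minty parameterization; limiting normal cone; sensitivity analysis

## 1. INTRODUCTION

A closed set $X\subseteq\mathbb R^n$, a closed cone $K\subseteq\mathbb R^m$, and $\mathcal C^2$ mappings $f_0:\mathbb R^d\times\mathbb R^n\to\mathbb R$ and $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ determine the family of problems

$$\text{minimize } f_0(w,x)-\langle v,x\rangle\ \text{ over all } x\in X \text{ with } F(w,x)+u\in K. \tag{1}$$

Here $w$ is a general parameter, while $u$ and $v$ are the canonical perturbations. Under the basic constraint qualification, a local minimizer $x$ has a multiplier $y$ satisfying the Karush-Kuhn-Tucker (KKT) conditions

$$y\in N_K\big(F(w,x)+u\big),\qquad v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y\in N_X(x). \tag{2}$$

The normal cones are the limiting ones, and neither set has to be convex; see [13], Theorems 6.12 and 6.14. We study the multifunction

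$$S_{\rm KKT}:(u,v,w)\mapsto\{(x,y):\text{(2) holds}\}.$$

Levy and Rockafellar [8] proved that its graph is a Lipschitz manifold of dimension $m+n+d$ when $K$ is convex and $X$ is strongly amenable. The manifold is B-differentiable if, in addition, both sets are fully amenable. Graphs of this kind have since become a standard setting for generalized derivatives and Newton methods [3], [4].

These hypotheses allow $X$ to be nonconvex, but not $K$. The established way of carrying Minty's parameterization [9] beyond convexity is through prox-regularity [10]. It gains nothing at the vertex of a cone, since a cone that is prox-regular there, or merely Clarke regular, is already convex. For semialgebraic $K$ the graph of $N_K$ has local dimension $m$ everywhere [2], but it need not be a manifold. One might therefore expect the theorem in [8] to characterize convex cones.

We show that it does so up to dimension three and no further. A smallest counterexample is

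$$K_4=\{(p,\beta p):\ p\in\mathbb R^2,\ -1\le\beta\le1\}\subseteq\mathbb R^4. \tag{3}$$

This cone has empty interior and its convex hull is the whole space. Nevertheless, both geometric conclusions of [8] hold for it.

Section 2 reduces the question to the existence of a nonsingular matrix $A$ for which $(I+AN_K)^{-1}$ is single-valued and Lipschitz continuous. Section 3 constructs nonconvex cones with this property. They consist of the data for which a conic linear system has a solution in a prescribed compact convex set. For systems over a semialgebraic convex cone, with unrestricted coefficient matrix and a prescribed set having interior, we obtain an exact criterion. A variant of the construction produces every closed cone as a linear section. Section 4 proves that convexity is necessary for semialgebraic cones without lines, for finite unions of polyhedral cones, and for arbitrary closed cones when $m\le3$.

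Several ideas are borrowed. Changing the sign of part of a subgradient before applying Minty's theorem is the device used for saddle functions in [11]. The function $H$ in Section 3 is, apart from a quadratic term, the Hamiltonian of a convex-valued multifunction. Rockafellar [12] and Ioffe [5] relate subgradients of Hamiltonians to normals to graphs by way of partial convexification, whereas we need equality without convexification. The example was suggested by the structure theorem of Kohlberg and Mertens [7] as it applies to zero-sum games.

We do not know whether semialgebraicity can be dropped from the result on cones without lines when $m\ge4$.

## 2. LINEAR CHARTS

Cones are nonempty and closed under multiplication by nonnegative scalars, and $K^\circ$ denotes the polar cone. The tangent cone $T_G(g)$ to a closed set $G$ consists of the limits of quotients $(g_j-g)/t_j$ with $g_j\in G$ and $t_j\searrow0$. A pair $(g,y)$ is *regular* if $y\in T_G(g)^\circ$, and $\operatorname{gph}N_G$ is the closure of the set of regular pairs. A point of $G$ has a nonzero normal exactly when it is a boundary point.

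We use standard facts about semialgebraic sets from [1]. We also use invariance of domain: a nonempty closed subset of a connected topological $m$-manifold that is itself an $m$-manifold must be the whole manifold.

**Definition 2.1** ([11], [8]). *A set $G\subseteq\mathbb R^N$ is a Lipschitz manifold of dimension $s$ around $\bar g\in G$ if a $\mathcal C^1$ diffeomorphism $\Phi$, defined on a neighborhood $U$ of $\bar g$, carries $G\cap U$ onto the graph of a Lipschitz mapping from an open subset of $\mathbb R^s$ into $\mathbb R^{N-s}$. The manifold is B-differentiable if that mapping can be chosen to have one-sided directional derivatives everywhere.*

**Definition 2.2.** *A linear mapping $\Pi:\mathbb R^N\to\mathbb R^s$ is a linear chart for $G$ if $\Pi(G)=\mathbb R^s$ and, for some $\kappa$,*

$$|g-g'|\le\kappa\,|\Pi g-\Pi g'|\qquad\text{for all } g,g'\in G. \tag{4}$$

*A closed cone $K\subseteq\mathbb R^m$ is a Minty cone if, for some nonsingular matrix $A$, the mapping $\Psi(z,y)=z+Ay$ is a linear chart for $\operatorname{gph}N_K$.*

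A set with a linear chart is closed. Completing the chart to a linear isomorphism shows that the set is a Lipschitz manifold around each of its points. Minty's theorem ([9]; [13], Chapter 12) says that $(z,y)\mapsto z+y$ is a linear chart for the graph of the subdifferential of any proper, lower semicontinuous, convex function. Closed convex cones are thus Minty cones with $A=I$.

**Proposition 2.3.** *Let $K\subseteq\mathbb R^m$ be a closed cone and $E$ a $j$-dimensional subspace of a Euclidean space. If $\operatorname{gph}N_K\times E$ is a Lipschitz manifold of dimension $m+j$ around the origin, then $K$ is a Minty cone.*

**Proof.** Put $M=\operatorname{gph}N_K$. The set $G=M\times E$ is a closed cone. Let $\varphi$ consist of the first $m+j$ components of $\Phi$, normalized by $\varphi(0)=0$. Near the origin, $\varphi|_G$ has a Lipschitz inverse $\psi$, defined on a neighborhood of $0$ in $\mathbb R^{m+j}$.

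Let $\Pi=\nabla\varphi(0)$. Applying the Lipschitz estimate to $tg$ and $tg'$ and letting $t\searrow0$ gives (4). For any $h$, the quotients $\psi(th)/t$ have a cluster point $g\in G$, and $\Pi g=h$. Thus $\Pi$ is a linear chart for $G$.

The subspace $\Pi(\{0\}\times E)$ has dimension $j$. Following $\zeta\mapsto\Pi(\zeta,0)$ by the projection onto its orthogonal complement gives a linear chart $\Pi'(z,y)=A_1z+A_2y$ for $M$. Every linear mapping $\Pi''$ near $\Pi'$ is again a chart, because $\Pi''\circ(\Pi'|_M)^{-1}$ differs from the identity by a contraction. We may therefore take $A_1$ and $A_2$ nonsingular and set $A=A_1^{-1}A_2$. □

The set $X$ is *strongly amenable* at $\bar x$ if it agrees near $\bar x$ with $g^{-1}(B)$, where $g$ is $\mathcal C^2$, the set $B$ is closed and convex, and $N_B(g(\bar x))\cap\ker\nabla g(\bar x)^\top=\{0\}$. It is *fully amenable* if $B$ can be taken polyhedral. In the first case $\operatorname{gph}N_X$ is a Lipschitz manifold of dimension $n$ around each of its points over $\bar x$, and in the second case the manifold is B-differentiable ([8], Corollaries 2.7 and 3.9).

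**Theorem 2.4.** *Let $K\subseteq\mathbb R^m$ be a closed cone and let $(\bar u,\bar v,\bar w;\bar x,\bar y)\in\operatorname{gph}S_{\rm KKT}$.*

*(a) If $K$ is a Minty cone and $X$ is strongly amenable at $\bar x$, the graph is a Lipschitz manifold of dimension $m+n+d$ around this point. It is B-differentiable if, in addition, $K$ is semialgebraic and $X$ is fully amenable at $\bar x$.*

*(b) Suppose $X=\mathbb R^n$, $F(\bar w,\bar x)+\bar u=0$ and $\bar y=0$. If the graph is a Lipschitz manifold of dimension $m+n+d$ around this point, then $K$ is a Minty cone.*

**Proof.** As in [8], replace $u$ and $v$ by

$$z=F(w,x)+u,\qquad v'=v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y.$$

This $\mathcal C^1$ diffeomorphism carries $\operatorname{gph}S_{\rm KKT}$ onto $\operatorname{gph}N_K\times\operatorname{gph}N_X\times\mathbb R^d$. The first assertion in (a) follows, and Proposition 2.3 gives (b).

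If $K$ is semialgebraic, so is the Lipschitz inverse of its chart. The difference quotients of that inverse in a fixed direction are bounded semialgebraic functions of $t>0$. They therefore converge as $t\searrow0$, which completes (a). □

Points as in (b) exist for all data $f_0$ and $F$: take $\bar u=-F(\bar w,\bar x)$ and $\bar v=\nabla_xf_0(\bar w,\bar x)$.

## 3. NONCONVEX MINTY CONES

Let $C\subseteq\mathbb R^k$ be a closed convex cone and $D\subseteq\mathbb R^l$, $l\ge1$, a nonempty compact convex set. Let $\mathcal P$ be a subspace of the $k\times l$ matrices, with the trace inner product, and let $\pi$ be the orthogonal projection onto $\mathcal P$. We consider the closed cone

$$K=\{(P,q)\in\mathcal P\times\mathbb R^k:\ q-Pb\in C\text{ for some } b\in D\}. \tag{5}$$

Our candidate for $\operatorname{gph}N_K$ is $\widetilde M=\Theta(\Omega)$, where

$$\Omega=\{(P,b,c,y):\ P\in\mathcal P,\ y\in N_C(c),\ P^\top y\in N_D(b)\},$$

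$$\Theta(P,b,c,y)=\big(P,\ c+Pb;\ -\pi(yb^\top),\ y\big).$$

**Proposition 3.1.** *Let $\rho=\max_{b\in D}|b|$ and $\lambda=1+\rho$. Then*

$$(P,q;W,y)\mapsto(P-\lambda^{-1}W,\ q+\lambda y) \tag{6}$$

*is a linear chart for $\widetilde M$.*

**Proof.** On $\mathcal P\times\mathbb R^k$ define

$$H(P,y)=\max_{b\in D}\Big\{\langle y,Pb\rangle+\frac\rho2\big(|P|^2+|y|^2\big)\Big\}+\delta_{C^\circ}(y),$$

where $\delta$ denotes an indicator function. Each expression in braces is a nonnegative quadratic form in $(P,y)$. Hence $H$ is proper, lower semicontinuous and convex.

The subdifferential of the maximum is the convex hull of the gradients

$$\big(\pi(yb^\top)+\rho P,\ Pb+\rho y\big)$$

at the maximizers $b$. These maximizers form the convex set described by $P^\top y\in N_D(b)$, and the gradient is affine in $b$, so no convex hull is needed. Also, $c\in N_{C^\circ}(y)$ is equivalent to $y\in N_C(c)$. Consequently

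$$(P,q;W,y)\in\widetilde M\iff(\rho P-W,\ q+\rho y)\in\partial H(P,y).$$

This identifies $\widetilde M$ with $\operatorname{gph}\partial H$ by a linear isomorphism. By Minty's theorem $(\lambda P-W,\ q+\lambda y)$ is a linear chart, and so is (6). □

It remains to decide when $\widetilde M$ equals $\operatorname{gph}N_K$. For $y\in C^\circ$ put

$$L_y=\operatorname{span}(C\cap y^\perp).$$

Call $(P,b,c,y)\in\Omega$ *simple* if $y=0$ or $P^{-1}(L_y)=\{0\}$.

**Proposition 3.2.** *(a) Let $(P,q;W,y)$ be a regular pair for $K$. For every $b\in D$ with $c=q-Pb\in C$, one has $(P,b,c,y)\in\Omega$ and $W=-\pi(yb^\top)$. In particular, $\operatorname{gph}N_K\subseteq\widetilde M$.*

*(b) The image under $\Theta$ of a simple element is a regular pair. If the simple elements are dense in $\Omega$, then $\operatorname{gph}N_K=\widetilde M$ and $K$ is a Minty cone.*

**Proof.** (a) The convex sets

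$$\{(P',c+P'b):P'\in\mathcal P\},\qquad\{(P,c'+Pb'):c'\in C,\ b'\in D\}$$

lie in $K$ and contain $(P,q)$, so $(W,y)$ is normal to both. The first gives $W=-\pi(yb^\top)$, and the second gives the conditions defining $\Omega$. The inclusion follows because $\widetilde M$ is closed.

(b) If $y=0$ the proposed normal is zero, so suppose $P^{-1}(L_y)=\{0\}$. Put $q=c+Pb$ and $W=-\pi(yb^\top)$. If also $q=c'+Pb'$ with $c'\in C$ and $b'\in D$, then

$$\langle y,c'-c\rangle+\langle y,P(b'-b)\rangle=0.$$

Both terms are nonpositive, so both vanish. Thus $c,c'\in C\cap y^\perp$ and $P(b'-b)\in L_y$, which forces $b'=b$.

Now let points $(P',q')=(P',c'+P'b')$ of $K$ tend to $(P,q)$. This uniqueness and the compactness of $D$ give $b'\to b$. Hence

$$\begin{aligned}\langle W,P'-P\rangle+\langle y,q'-q\rangle&=\langle y,c'-c\rangle+\langle y,P'(b'-b)\rangle\\&\le\langle y,(P'-P)(b'-b)\rangle=o(|P'-P|),\end{aligned}$$

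so the pair is regular. The last assertion follows by taking closures and applying (a) and Proposition 3.1. □

**Theorem 3.3.** *Suppose that $\mathcal P$ contains all $k\times l$ matrices, that $C\ne\mathbb R^k$, and that $D$ has nonempty interior. Then the cone (5) is not convex. It is a Minty cone if*

$$\text{the pairs }(c,y)\text{ with } y=0\text{ or }\dim L_y<k-l\ \text{ are dense in }\operatorname{gph}N_C. \tag{7}$$

*When $C$ is semialgebraic, (7) is also necessary.*

**Proof.** Fix distinct $b,b'\in D$. The points $(P,Pb)$ and $(-P,-Pb')$ lie in $K$, and their sums fill $\{0\}\times\mathbb R^k$. But $(0,q)\in K$ only for $q\in C$. Hence $K$ is not convex.

Assume (7), and let $(P,b,c,y)\in\Omega$ with $y\ne0$. Take $(c',y')\in\operatorname{gph}N_C$ near $(c,y)$ with $\dim L_{y'}<k-l$. The matrix

$$P_1=P+|y'|^{-2}\,y'(y-y')^\top P$$

is near $P$ and satisfies $P_1^\top y'=P^\top y$. The subspace $L_{y'}$ has codimension at least $l$ in $(y')^\perp$, so there is a matrix $R$ with $R^\top y'=0$ and $R^{-1}(L_{y'})=\{0\}$. Then $P_1+tR$ is injective modulo $L_{y'}$ for all but finitely many $t$, because one of its maximal minors in the quotient is a nonzero polynomial in $t$. For small such $t$, the element $(P_1+tR,b,c',y')\in\Omega$ is simple and near the given one. Proposition 3.2(b) applies.

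Now let $C$ be semialgebraic and suppose (7) fails. On some nonempty relatively open set $O\subseteq\operatorname{gph}N_C$ we have $y\ne0$ and $\dim L_y\ge k-l$. The pairs with $c\in\operatorname{ri}(C\cap y^\perp)$ form a dense semialgebraic subset of $\operatorname{gph}N_C$, which therefore contains a dense relatively open subset. After shrinking $O$, all its pairs have this property.

Consider $(P,b,c,y)\in\Omega$ with $(c,y)\in O$ and $b\in\operatorname{int}D$. Such elements exist, for instance with $P=0$. Since $P^\top y=0$ and $L_y$ has codimension less than $l$ in $y^\perp$, there is $e\ne0$ with $Pe\in L_y$. For small $t\ne0$ we have $b+te\in D$ and $c-tPe\in C$. By Proposition 3.2(a), regularity of $\Theta(P,b,c,y)$ would give $yb^\top=y(b+te)^\top$, which is false.

These nonregular points form a relatively open subset of $\widetilde M$, because $b=-W^\top y/|y|^2$ and $c=q-Pb$ are continuous where $y\ne0$. Thus $\operatorname{gph}N_K$ is a proper closed subset of $\widetilde M$. By invariance of domain it cannot be a manifold of the same dimension. □

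**Corollary 3.4.** *In the setting of Theorem 3.3, $K$ is a Minty cone exactly when*

*(a) $l<k$, if $C=\{0\}$;*

*(b) $l<k-1$, if $C$ is the second-order cone in $\mathbb R^k$, $k\ge2$;*

*(c) $l<r$, if $C$ is the cone of positive semidefinite symmetric $r\times r$ matrices.*

**Proof.** The largest values of $\dim L_y$ for $y\ne0$ are $0$, $1$ and $k-r$, respectively. Each is attained throughout a nonempty relatively open subset of $\operatorname{gph}N_C$. That subset is given by $y\ne0$, together with $c\ne0$ in (b) and $\operatorname{rank}c\ge r-1$ in (c). □

**Corollary 3.5.** *For every $m\ge4$, the set $K_4\times\mathbb R^{m-4}$ is a nonconvex semialgebraic Minty cone.*

**Proof.** Take $k=2$, $l=1$, $C=\{0\}$ and $D=[-1,1]$, and note that products of Minty cones are Minty cones. □

Explicitly,

$$\operatorname{gph}N_{K_4}=\big\{(p,\beta p;\,-\beta y,y):\ p,y\in\mathbb R^2,\ |\beta|\le1,\ \beta\langle p,y\rangle=|\langle p,y\rangle|\big\}.$$

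The normals at the vertex with $|\beta|<1$ are limits of normals at points where $p\ne0$ is orthogonal to $y$. This is why $p$ needs two components.

The next result shows that being a Minty cone places no restriction on linear sections of sufficiently low dimension.

**Theorem 3.6.** *For every closed cone $K_0\subseteq\mathbb R^l$ there are a Minty cone $K\subseteq\mathbb R^{2l+3}$ and a linear injection $J$ with $K_0=J^{-1}(K)$. The cone $K$ is the epigraph of a Lipschitz function, and it is semialgebraic if $K_0$ is.*

**Proof.** Let

$$D=\operatorname{conv}\{b\in K_0:|b|\le1\},\qquad C=\{(x,\xi,t)\in\mathbb R^l\times\mathbb R\times\mathbb R:\ |(x,\xi)|\le t\}.$$

Let $\mathcal P$ consist of the mappings $P_{\tau,p}\,b=(\tau b,0,\langle p,b\rangle)$ with $\tau\in\mathbb R$ and $p\in\mathbb R^l$. The cone (5) lies in a space of dimension $2l+3$ and is described by

$$t\ge\min_{b\in D}\big\{\langle p,b\rangle+|(x-\tau b,\xi)|\big\}.$$

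This gives the last two assertions.

We check that simple elements are dense. Let $(P_{\tau,p},b,c,y)\in\Omega$ with $y=(a,\eta,-\mu)\ne0$, so that $\mu>0$. If $y\in\operatorname{int}C^\circ$, then $L_y=\{0\}$ and we put $(c',y')=(c,y)$. Otherwise, apply a small rotation of the first $l+1$ coordinates to both $c$ and $y$. This gives $(c',y')\in\operatorname{gph}N_C$ with $y'=(a',\eta',-\mu)$ and $\eta'\ne0$, and then $L_{y'}=\mathbb R(a',\eta',\mu)$. In both cases, the only vector of $L_{y'}$ with middle coordinate zero is $0$.

Choose $\tau'\ne0$ near $\tau$, and define $p'$ by

$$\tau'a'-\mu p'=\tau a-\mu p.$$

Then $P_{\tau',p'}^\top y'=P_{\tau,p}^\top y$, so $(P_{\tau',p'},b,c',y')$ is a nearby element of $\Omega$. It is simple because $P_{\tau',p'}$ is injective and its values have middle coordinate zero. Hence $K$ is a Minty cone.

Finally, put $Jx=(P_{0,-x},(x,0,0))$. Then $Jx\in K$ exactly when $|x|\le\langle x,b\rangle$ for some $b\in D$. For $x\ne0$ this means $x/|x|\in D$. Unit vectors are extreme points of the unit ball, so this is equivalent to $x\in K_0$. □

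## 4. CASES IN WHICH CONVEXITY IS NECESSARY

Through Theorem 4.6, $K\subseteq\mathbb R^m$ is a Minty cone with chart $\Psi(z,y)=z+Ay$. We write $M=\operatorname{gph}N_K$ and $Y=N_K(0)$, and $\Psi^{-1}$ denotes the inverse of $\Psi|_M$.

**Proposition 4.1.** *(a) If $(z,y)\in M$, then $\langle z,y\rangle=0$ and $(az,by)\in M$ for all $a,b\ge0$. In particular, every normal to $K$ belongs to $Y$.*

*(b) If $Y\subseteq K^\circ$, then $K$ is convex.*

*(c) If $\{0\}\times V$ is a relatively open subset of $M$, then $V$ is open and $V\subseteq K^\circ$. This applies to $V=\operatorname{int}Y$.*

**Proof.** Part (a) holds for regular pairs and positive $a,b$ because $K$ is a cone. It follows in general by closure.

For (b), let $z$ be a point of $K$ nearest to $p\notin K$. Then $y=p-z\in Y\subseteq K^\circ$ and $\langle y,p\rangle=|y|^2>0$. Thus $K$ is an intersection of half-spaces.

For (c), a subset $\{0\}\times V$ of $M$ is relatively open exactly when its image $AV$ is open. In that case its points are limits of regular pairs $(0,y)$, and these have $y\in K^\circ$. □

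For $\zeta\in M$, let $\mathcal T(\zeta)\subseteq T_M(\zeta)$ be the set of $h$ with $\operatorname{dist}(\zeta+th,M)=o(t)$ as $t\searrow0$. A *half-flat* is a closed linear half-space of an $m$-dimensional subspace of $\mathbb R^{2m}$. The main obstruction is that two half-flats exhaust a tangent cone of $M$.

**Proposition 4.2.** *(a) If $h\in\mathcal T(\zeta)$, $h'\in T_M(\zeta)$ and $\Psi h=\Psi h'$, then $h=h'$. In particular, $\Psi$ carries each half-flat in $\mathcal T(\zeta)$ onto a half-space of $\mathbb R^m$.*

*(b) Suppose $G_1,G_2\subseteq\mathcal T(\zeta)$ are half-flats with $\dim(G_1\cap G_2)<m$. Then their images are opposite half-spaces, their relative boundaries coincide, and $T_M(\zeta)=G_1\cup G_2$.*

**Proof.** For suitable $t_j\searrow0$, the set $M$ contains points $\zeta+t_jh+o(t_j)$ and $\zeta+t_jh'+o(t_j)$. Applying (4) to them gives (a).

In (b), the two image half-spaces intersect in $\Psi(G_1\cap G_2)$, which has no interior. They are therefore opposite, so they share a boundary and cover $\mathbb R^m$. The remaining assertions follow from (a). □

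The next proof uses the standard stratification argument that places a conic isotropic set inside a normal bundle; cf. [6], Chapter VIII.

**Proposition 4.3.** *Suppose $K$ is semialgebraic and $Y$ agrees near $\bar y\in Y$ with a smooth manifold $S$. Then $(z,\bar y)\in M$ for every $z$ orthogonal to $T_S(\bar y)$.*

**Proof.** We may take $S$ to be the intersection of $Y$ with an open ball. Stratify $M$ into finitely many smooth semialgebraic manifolds, compatibly with the set of regular pairs. The strata of dimension $m$ are open in $M$, and their union $M_0$ is dense. Since regular pairs are dense, $M_0$ consists of regular pairs.

Along a smooth curve $(z(t),y(t))$ in $M_0$, the vectors $\pm z'$ are tangent to $K$, so $\langle z',y\rangle=0$. Differentiating $\langle z,y\rangle=0$ gives $\langle z,y'\rangle=0$.

Consider the projection of $\{(z,y)\in M_0:y\in S\}$ to $S$. By the semialgebraic Sard theorem its critical values are nowhere dense. Let $S_0\subseteq S$ be a nonempty connected open set avoiding them. The last identity gives $z\perp T_S(y)$ at points of $M_0$ over $S_0$, and by density at all points of $M$ over $S_0$.

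The part of $M$ over $S_0$ is thus a nonempty $m$-manifold that is closed in the normal bundle of $S_0$. That bundle is a connected $m$-manifold, so the two coincide. The sets $S_0$ have dense union in $S$, and the conclusion follows because $M$ is closed. □

**Theorem 4.4.** *A semialgebraic Minty cone that contains no line is convex.*

**Proof.** Otherwise $Y\setminus K^\circ$ is a nonempty semialgebraic set, relatively open in $Y$. It has a point $\bar y$ near which $Y$ is a smooth manifold $S$. By Proposition 4.1(c), $\dim S<m$. Proposition 4.3 then puts the nonzero subspace $T_S(\bar y)^\perp$ inside $K$, a contradiction. □

**Theorem 4.5.** *A Minty cone that is a finite union of polyhedral cones is convex.*

**Proof.** We use induction on $m$, the case $m\le1$ being trivial. Near $z\in K\setminus\{0\}$, the set $K$ agrees with $\mathbb Rz+K_1$, where $K_1\subseteq z^\perp$ is a finite union of polyhedral cones. Near $(z,0)$, the set $M$ is therefore the product of $\operatorname{gph}N_{K_1}$ and a line. Proposition 2.3 and the induction hypothesis show that $K_1$ is convex. Thus $K$ is locally convex away from the origin.

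It follows that $Y$ is the union of finitely many polyhedral cones, namely $K^\circ$ and the cones $N_K(z)$ for $z\ne0$. Put $s=\dim Y$. If $s=m$, then $K^\circ$ has interior by Proposition 4.1(c), so $K$ contains no line and Theorem 4.4 applies. Assume $s<m$.

If $V\subseteq Y$ is a polyhedral cone of dimension $s$, then $Y$ agrees locally with $\operatorname{span}V$ at a dense set of points of $V$. Proposition 4.3 and closure give

$$V^\perp\times V\subseteq M. \tag{8}$$

Choose such a $V$ and a nonzero $\xi\in V^\perp$. Both cones $N_K(\pm\xi)$ contain $V$ and so have dimension $s$. Applying (8) to each shows that they are equal. Their polar $T$ is the tangent cone to $K$ at both $\xi$ and $-\xi$, and $T+\mathbb R\xi=T$. We will prove that $K=T$.

Let $Q$ be the component of $K\cap(\xi+\xi^\perp)$ containing $\xi$. A closed, connected, locally convex set is convex, by the Tietze-Nakajima theorem [14]. Hence $Q$ is a convex polyhedron, and near each point of $Q$ the set $K$ agrees with the cone generated by $Q$.

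On the relative interior of a nonempty face $E$ of $Q$, the normal cone $N_K$ has a constant value $V_E$, and

$$V_E^\perp=\operatorname{span}E,\qquad\dim V_E=m-1-\dim E\le s.$$

Equality holds for the face having $\xi$ in its relative interior. That face is therefore minimal, and equality holds for every minimal face.

Suppose $Q$ has more than one minimal face. Modulo its lineality space, $Q$ then has a bounded edge. So there are distinct minimal faces $E_1,E_2$ that are facets of a common face $E$, and $V_E$ is a facet of each $V_{E_i}$. Take $y\in\operatorname{ri}V_E$. By (8), $\mathcal T(0,y)$ contains the half-flats

$$G_i=\operatorname{span}E_i\times T_{V_{E_i}}(y),\qquad i=1,2.$$

Their spans differ, so Proposition 4.2(b) gives $T_M(0,y)=G_1\cup G_2$. But for $p\in\operatorname{ri}E$, the vector $(p,0)$ lies in $T_M(0,y)$ and in neither $G_i$. This is a contradiction.

Thus $Q$ has only one minimal face, so $Q-\xi$ is a cone and $Q=\xi+(T\cap\xi^\perp)$. Consequently $K$ agrees with $T$ near every $p\in T$ with $\langle\xi,p\rangle>0$. The same argument at $-\xi$ covers $\langle\xi,p\rangle<0$. Since $T+\mathbb R\xi=T$, taking closures gives $\operatorname{gph}N_T\subseteq M$. Invariance of domain makes this an equality, so $K=T$. □

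In low dimension no structural assumption on $K$ is needed.

**Theorem 4.6.** *Every Minty cone in $\mathbb R^m$ with $m\le3$ is convex.*

**Proof.** After taking a product with $\mathbb R^{3-m}$, we may assume $m=3$. We study the compact set

$$\Lambda=\{(z,y)\in M:\ |z|=|y|=1\}.$$

*Step 1: $\Lambda$ is covered by finitely many Lipschitz arcs.* Let $(z_0,y_0)\in\Lambda$. Since $\Psi$ is injective on $\mathbb R_+z_0\times\mathbb R_+y_0$, the vectors $z_0$ and $Ay_0$ are independent. Complete them to a basis by $e$. For small $s$, obtain $\gamma(s)\in\Lambda$ by normalizing both components of $\Psi^{-1}(z_0+Ay_0+se)$.

Conversely, for $(z,y)$ near $(z_0,y_0)$, the equation

$$az+bAy=z_0+Ay_0+se$$

determines $(a,b,s)$ uniquely and smoothly, with values near $(1,1,0)$. When $(z,y)\in\Lambda$ it gives $(z,y)=\gamma(s)$. So $\gamma$ is a Lipschitz homeomorphism from an open interval onto an open subset of $\Lambda$.

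Finitely many such arcs cover $\Lambda$, which therefore has finite length. We regard them as one mapping $\gamma(s)=(z(s),y(s))$ on a disjoint union of intervals.

Let $\mathcal N$ be a null set of parameters containing all points where $\gamma$ is not differentiable. For $g=z(\cdot)$ or $g=y(\cdot)$, call a value taken by $g$ *good* if each of its preimages $s$ satisfies $s\notin\mathcal N$ and $g'(s)\ne0$. By the area formula, the other values form a set of length zero. A second use of that formula gives

$$g'(s)=0\quad\text{for almost every } s\text{ such that } g(s)\text{ is not good.} \tag{9}$$

*Step 2: $\langle z(s),y'(s)\rangle=0$ almost everywhere.* Let $z_0$ be a good value of $z(\cdot)$. For each unit vector $y_0\in N_K(z_0)$, choose any $s_0$ with $\gamma(s_0)=(z_0,y_0)$, and let $E$ be the plane spanned by $z_0$ and $z'(s_0)$. The curves

$$t\mapsto\big((1+at)\,z(s_0+\sigma t),\ bt\,y(s_0+\sigma t)\big),\qquad a,\sigma\in\mathbb R,\ b\ge0, \tag{10}$$

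show that the half-flat $G=E\times\mathbb R_+y_0$ lies in $\mathcal T(z_0,0)$. By Proposition 4.2(b), there are at most two unit normals at $z_0$. If there are two, they have the same plane $E$ and opposite half-spaces $\Psi G$.

Let $\nu$ be the unit vector in $\Psi G=E+\mathbb R_+Ay_0$ orthogonal to $E$. If $h\in T_K(z_0)$ had $\langle h,\nu\rangle>0$, then $(h,0)\in T_M(z_0,0)$ would have the same image as an element of $G$ with nonzero second component. Proposition 4.2(a) forbids this, so $\nu\in N_K(z_0)$.

Distinct unit normals $y_0$ give distinct vectors $\nu$. These vectors therefore account for all the unit normals, and each unit normal is orthogonal to $E$. Thus $\langle z'(s),y(s)\rangle=0$ whenever $z(s)$ is good, and by (9) almost everywhere. Differentiating $\langle z,y\rangle=0$ proves the claim. We now enlarge $\mathcal N$ to include its exceptions.

*Step 3: good values of $y(\cdot)$ are of two kinds.* Let $y_0$ be such a value, and call $z_0$ a *partner* of $y_0$ if $(z_0,y_0)=\gamma(s_0)$ for some $s_0$. By Step 2, the vectors $y_0$ and $y'(s_0)$ span $z_0^\perp$. Exchanging the roles of the two components in (10) gives

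$$G=\mathbb R_+z_0\times z_0^\perp\subseteq\mathcal T(0,y_0).$$

By Proposition 4.2(b), distinct partners have the same orthogonal plane. So either $y_0$ has a single partner, or it has exactly two and they are antipodal. We call $y_0$ *one-sided* or *two-sided* accordingly, and claim that

$$\text{every one-sided value lies in }\operatorname{cl}(\operatorname{int}K^\circ). \tag{11}$$

Let $z_0$ be the only partner of $y_0$, and let $M_1$ be the closure of $\{(z,y)\in M:z\ne0\}$. We first show that $T_{M_1}(0,y_0)\subseteq G$. Suppose $(z_j,y_j-y_0)/t_j\to(h_1,h_2)$, where $(z_j,y_j)\in M$, $z_j\ne0$ and $t_j\searrow0$. The normalized pairs converge to $(z_0,y_0)$, so $h_1\in\mathbb R_+z_0$, and eventually they equal $\gamma(s_j)$ with $s_j\to s_0$. Since $y'(s_0)\ne0$, we have $s_j-s_0=O(t_j)$. Since $\langle z_0,y'(s_0)\rangle=0$, it follows that $\langle z_0,y_j\rangle=o(t_j)$. Hence $h_2\in z_0^\perp$, as required.

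Now take $h\notin\Psi G$. The points $\Psi^{-1}(Ay_0+th)$ are within $O(t)$ of $(0,y_0)$. For small $t>0$ they lie outside $M_1$, since otherwise their difference quotients would have a cluster point in $G$ with image $h$. But $M\setminus M_1$ is relatively open and has the form $\{0\}\times V$. Proposition 4.1(c) yields (11).

*Step 4: the set $Z$ of partners of two-sided values is finite.* Otherwise there are two-sided values $y_j$ with partners $\pm z_j$, the $z_j$ being distinct, such that

$$(z_j,y_j)\to(z_0,y_0),\qquad e_j=\frac{z_j-z_0}{|z_j-z_0|}\to e\perp z_0.$$

We have $\mathbb Rz_j\times\mathbb R_+y_j\subseteq M$ for all $j$, including $j=0$.

The vectors $z_0,e,Ay_0$ are independent. If not, then $e=az_0+bAy_0$ with $b\ne0$, and by changing the signs of all the $z_j$ we may assume $b>0$. The distinct vectors $(az_0,by_0)\in\mathcal T(z_0,0)$ and $(e,0)\in T_M(z_0,0)$ would then have the same image, contrary to Proposition 4.2(a).

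For large $j$, expanding $Ay_j$ in the basis $z_0,e_j,Ay_0$ gives

$$Ay_j=\alpha_jz_0+\beta_jz_j+\lambda_jAy_0,\qquad\lambda_j\to1.$$

The points $(-\beta_jz_j,y_j)$ and $(\alpha_jz_0,\lambda_jy_0)$ lie in $M$ and have the same image, so they are equal. Hence $y_j=y_0$ for all large $j$. A good value then has infinitely many partners, contrary to Step 3.

*Step 5: conclusion.* Write $\Gamma(y)$ for the unit circle in $y^\perp$. Let $\Lambda'$ be an open subset of $\Lambda$ on which $y$ takes no good value. By (9), $y$ is locally constant on $\Lambda'$. A continuous injection of an open interval into a circle has open image. Therefore

$$\Lambda\text{ agrees with }\Gamma(y_0)\times\{y_0\}\text{ near each }(z_0,y_0)\in\Lambda'. \tag{12}$$

Suppose first that $K^\circ$ has interior. Then $K$ contains no line, so there are no two-sided values. By (11) we may take $\Lambda'=\{(z,y)\in\Lambda:y\notin K^\circ\}$. If $(z_0,y_0)\in\Lambda'$, then by (12) the set $\{z:(z,y_0)\in\Lambda\}$ is open and closed in $\Gamma(y_0)$, so $K$ contains the plane $y_0^\perp$. This is impossible, and $\Lambda'$ is empty. All regular normals thus lie in $K^\circ$, and so do their limits. Proposition 4.1(b) shows that $K$ is convex.

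Suppose next that $K^\circ$ has no interior. There are no one-sided values, so we may take $\Lambda'=\{(z,y)\in\Lambda:z\notin Z\}$. By (12) and closedness of $\Lambda$, this is a disjoint union of sets $B\times\{y\}$, where $B$ is a component of $\Gamma(y)\setminus Z$. Since $Z$ is finite, their lengths are bounded away from zero. Since $\Lambda$ has finite length, there are only finitely many of them.

The boundary of $K$ therefore meets the unit sphere in finitely many points and great-circle arcs. Choose a finite arrangement of planes through the origin in which this boundary is a union of relatively open cells. Every other cell is connected and misses the boundary, so it lies in $K$ or in its complement. Hence $K$ is a finite union of polyhedral cones, and Theorem 4.5 finishes the proof. □

The smooth change of coordinates in Definition 2.1 is essential to the last two theorems.

**Example 4.7.** The cone $\{re^{i\phi}:r\ge0,\ \cos3\phi\ge0\}\subseteq\mathbb R^2$ consists of three sectors of angle $\pi/3$. Opposite boundary rays have the same outer normal. Its normal cone graph thus consists of the three sectors and three half-planes, which are joined alternately in a single cycle. The graph is a cone over a simple closed polygon, so it is bi-Lipschitz homeomorphic to $\mathbb R^2$. By Proposition 2.3 and Theorem 4.5, it is not a Lipschitz manifold around the origin in the sense of Definition 2.1.

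We can now state how far the convexity assumption in [8] can be relaxed.

**Theorem 4.8.** *Let $X=\mathbb R^n$, and let $f_0$ and $F$ be any $\mathcal C^2$ data for (1).*

*(a) Suppose that $m\le3$, or that the closed cone $K$ is a finite union of polyhedral cones, or that $K$ is semialgebraic and contains no line. Then $\operatorname{gph}S_{\rm KKT}$ is a Lipschitz manifold of dimension $m+n+d$ around all of its points if and only if $K$ is convex.*

*(b) If $m\ge4$, then for the nonconvex cone $K=K_4\times\mathbb R^{m-4}$ the graph is a B-differentiable Lipschitz manifold of dimension $m+n+d$ around all of its points. The same holds for every closed $X$ that is fully amenable at each of its points.*

**Proof.** For (a), combine Theorem 2.4 with Minty's theorem and Theorems 4.4, 4.5 and 4.6. For (b), combine Theorem 2.4(a) with Corollary 3.5. □
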